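\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\bW}{\mathbf W}

\title{Asymptotically exact two-moment reduction and topological multiplicity in a mean-field game near the critical exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-field games (MFG) with attractive interactions are often studied through reduced-order models that retain only the mean and variance of the agent distribution. In such a model, Lori and Grover found solution branches distinguished by their rotation around a $saddle\times center$ equilibrium, and they observed the same topology numerically in the MFG partial differential equations (PDEs). We justify a two-moment reduction and prove the existence of such solutions for the full PDEs, when the exponent and strength of the attraction are close to their mass-critical values and the quartic external potential is weak. The setting is the planning problem on the line, with arbitrary initial and final densities of finite Fisher information and fourth moment. First, every nondegenerate solution of an explicit 4D Hamiltonian boundary value problem is a limit of the moments of classical MFG solutions. Second, for each pair of data there is an open set of parameters, with exponent slightly above $2$, for which every sufficiently large rotation count $n$ occurs, for all time-horizons $T$ in an interval proportional to $n$. At these fixed parameters, the number of coexisting solutions grows at least linearly with $T$. The exponent $3$ used in the earlier computations is not covered.
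\end{abstract}

\section{Introduction}

Mean-field game (MFG) theory \cite{LL,HMC} describes Nash equilibria of large populations by a backward Hamilton-Jacobi-Bellman (HJB) equation coupled to a forward Fokker-Planck (FP) equation. When agents are rewarded for aggregating, the monotonicity that ensures uniqueness is lost. One then wants to know how many equilibria there are, and what distinguishes them.

For quadratic MFGs on the line with reward $gm^\alpha$, Ullmo, Swiecicki and Gobron \cite{USG} inserted a Gaussian ansatz into the action and obtained Hamiltonian equations for the mean and the variance. The equilibrium of the variance equation changes from a saddle to a center as $\alpha$ crosses $2$. Lori and Grover \cite{LG} coupled the two moments through a quartic potential and prescribed both the initial and the final density. Their 4D boundary value problem (BVP) has branches $B_n$, on which trajectories cross a surface of section $n$ times, and several branches coexist for long time-horizons. They also computed PDE solutions with the same topology. This leaves two questions. Is there a regime in which a two-moment model is exact? Does the PDE itself have solutions of type $B_n$ with $n$ unbounded?

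The closest rigorous result is due to Cirant \cite{C19}, who obtained infinitely many branches bifurcating from a constant solution on a bounded domain; see \cite{CN} for time-periodic solutions. There the data are constant, and the oscillations are described rigorously only near the bifurcation points. The local turnpike theory of \cite{CDB} concerns data near a stationary state, under a positivity condition that excludes center directions. Stationary states at and above the mass-critical exponent are studied in \cite{CKWZ,KTZ}. Existence with a terminal cost is treated in \cite{CT} below that exponent, and in \cite{CG} at and above it for weak coupling. For prescribed final density (the `planning problem'), the theory of \cite{Por} assumes monotonicity, and existence for attractive local couplings is listed as open in \cite{CG}. A kinetic planning problem with nonlocal interaction is solved in \cite{BDH}.

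The goal of this paper is to answer both questions near the critical exponent $\alpha=2$, at near-critical coupling strength and with a weak external potential. Theorem \ref{thm1} shows that a 4D Hamiltonian BVP is asymptotically exact, in the sense that each of its nondegenerate solutions comes from classical solutions of the PDEs. The data need only have finite Fisher information and fourth moment, and the limit retains nothing of them but their means and variances. Theorem \ref{thm2} fixes suitable parameters with $\alpha$ slightly above $2$, and produces solutions of type $B_n$ for all large $n$. The number of solutions with the same data and horizon therefore grows at least linearly with the horizon.

These solutions are saddle points of an action that is unbounded below for $\alpha>2$, and the data need not resemble a stationary state. We split a density into its two moments and its shape, using the cone structure of Wasserstein space \cite{TY}. At the critical exponent the action of the shape decouples exactly from the moments, and acts as a strong constraining force in the sense of \cite{RU}. We minimize over the shape and take a min-max over the moments, in the spirit of the saddle-point reduction of \cite{CL}. The main work is to control the boundary layers in which the data relax to the stationary profile, and to make the estimates uniform in the horizon.

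\section{The Quadratic MFG PDE and its Reduced Order Model}

As in \cite{LG}, each agent follows $dx=v\,dt+\sigma\,dB$ and pays the running cost $v^2/2+V(x)-gm^\alpha$, where
\[
V(x)=\frac{hx^2}{2}+\frac{x^4}{4},\qquad h\in\R .
\]
The weight $\mu$ of the control cost in \cite{LG} has been removed by rescaling time. The planning problem is
\begin{equation}\label{mfg}
\begin{gathered}
\partial_tu-\tfrac12(\partial_xu)^2+\tfrac{\sigma^2}{2}\partial_{xx}u=gm^\alpha-V,\qquad
\partial_tm-\partial_x(m\,\partial_xu)-\tfrac{\sigma^2}{2}\partial_{xx}m=0,\\
m(\cdot,0)=m_-,\qquad m(\cdot,T)=m_+ .
\end{gathered}
\end{equation}
A solution is \emph{classical} if $u$ and $m$ are smooth on $\R\times(0,T)$, $m$ is positive and bounded there, and $m(t)$ is a curve of probability densities, continuous on $[0,T]$ for the Wasserstein distance $W_2$.

Put $\|f\|=\int(1+x^4)|f|\,dx$. For a probability density $m$, define
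\[
I(m)=4\int(\partial_x\sqrt m)^2,\qquad M(m)=\|m\|,\qquad \cE(m)=I(m)-\pi^2\int m^3 .
\]
We call $m$ \emph{regular} if $I(m)+M(m)<\infty$. Its \emph{moments} are $q=(X,\Sigma)$, the mean and the standard deviation. Its \emph{shape} is $\rho(x)=\Sigma\,m(X+\Sigma x)$. We recall that $\|m\|_\infty^2\le I(m)$ and $\Sigma^2I(m)\ge1$. A \emph{soliton} is a density whose shape is
\[
\rho_*(x)=\tfrac12\sech(\pi x/2).
\]
The data $m_\pm$ are always regular, with moments $q_\pm=(X_\pm,\Sigma_\pm)$ and shapes $\rho_\pm$.

\paragraph{The critical regime.} We replace $(\sigma,\alpha,g)$ by parameters $(\eps,a,b)$:
\begin{equation}\label{regime}
\sigma^2=\frac2\eps,\qquad \alpha=2+\frac{16b}{\pi^2}\eps^2,\qquad \frac{g}{\alpha+1}=\frac{\pi^2}{2\eps^2}-8a .
\end{equation}
In the \emph{fast time} $s=t/\eps$, the Cole-Hopf variables $\Phi=e^{-u/\sigma^2}$ and $\Gamma=m/\Phi$ satisfy
\begin{equation}\label{hopf}
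\partial_s\Gamma=\partial_{xx}\Gamma+\tfrac{\eps^2}{2}(gm^\alpha-V)\Gamma,\qquad
-\partial_s\Phi=\partial_{xx}\Phi+\tfrac{\eps^2}{2}(gm^\alpha-V)\Phi .
\end{equation}
Since $\eps^2g\to3\pi^2/2$ as $\eps\to0$, small $\eps$ means that noise and attraction dominate the external potential.

\paragraph{Variational principle.} A \emph{path} is a curve of probability measures on a compact time interval whose quantile function is $H^1$ in time with values in $L^2(0,1)$, and along which $I+M$ is integrable. Its speed $|\dot m|$ is the $L^2$ speed of the quantile function. We use the following facts from \cite{AGS}. Both $|\dot m|^2$ and $I(m)$ are convex under mixtures of paths. The entropy $\Ent m=\int m\log m$ is finite and continuous along a path, so each $m(t)$ is a density.

The action associated with \eqref{mfg} is
\begin{equation}\label{action}
\int_0^T\Big[\frac12|\dot m|^2+\frac{\cE(m)}{2\eps^2}+\int\big(Vm+F_\eps(m)\big)dx\Big]dt,\qquad
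F_\eps(m)=\frac{\pi^2m^3}{2\eps^2}-\frac{gm^{\alpha+1}}{\alpha+1}.
\end{equation}
By \eqref{regime}, $F_\eps(m)\to8m^3(a-b\log m)$. The quantile function of a shape has mean zero and norm one. Hence
\begin{equation}\label{cone}
|\dot m|^2=|\dot q|^2+\Sigma^2|\dot\rho|^2,\qquad \cE(m)=\Sigma^{-2}\cE(\rho).
\end{equation}

\subsection{Derivation of the BVP system}

We have $\cE\ge0$, with equality on solitons (Lemma \ref{stab}). Restrict \eqref{action} to solitons and let $\eps\to0$. Since $\int x^4\rho_*=5$, $8\int\rho_*^3=1$ and $8\int\rho_*^3\log\rho_*=\frac12-\log4$, the resulting Lagrangian is $\frac12|\dot q|^2+\cU(q)$, where
\[
\cU(X,\Sigma)=\frac h2(X^2+\Sigma^2)+\frac14(X^4+6X^2\Sigma^2+5\Sigma^4)+\frac{a+b\,(\log(4\Sigma)-\frac12)}{\Sigma^2}.
\]
The reduced model is the Hamiltonian BVP
\begin{equation}\label{bvp}
\ddot q=\nabla\cU(q),\qquad q(0)=q_-,\quad q(T)=q_+,\qquad \Sigma>0 .
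\end{equation}
Its first equation, $\ddot X=X(h+X^2+3\Sigma^2)$, is that of \cite{LG}. The constants in the second differ from those of the Gaussian ansatz. A solution is \emph{nondegenerate} if the linearized equation has no nonzero solution vanishing at $0$ and $T$. By Sard's theorem, for almost every $q_+$ all solutions are nondegenerate.

\subsection{Main results}

\begin{theorem}\label{thm1}
Fix $h,a,b\in\R$, $T>0$ and regular densities $m_\pm$. Let $\bar q$ be a nondegenerate solution of \eqref{bvp}. For all sufficiently small $\eps$, problem \eqref{mfg} with parameters \eqref{regime} has a classical solution whose moments $q_\eps$ and shape $\rho_\eps$ satisfy
\[
q_\eps\to\bar q\ \text{ in } C^1[0,T],\qquad \int_0^T\|\rho_\eps-\rho_*\|\,dt\to0\qquad(\eps\to0).
\]
\end{theorem}

For the second result, choose any $\Sigma_c$ with $0<\Sigma_c<\sqrt e\,\min(\Sigma_-,\Sigma_+)$, and consider the oscillator
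\begin{equation}\label{osc}
\ddot\Sigma=U_c'(\Sigma),\qquad U_c(\Sigma)=\frac{\log(\Sigma/\Sigma_c)+\frac12}{\Sigma^2},\qquad E=\tfrac12\dot\Sigma^2-U_c(\Sigma).
\end{equation}
The function $-U_c$ decreases from $+\infty$ to its minimum at $\Sigma_c$, and then increases to $0$. Our choice of $\Sigma_c$ makes $E_0=-\min\{U_c(\Sigma_-),U_c(\Sigma_+)\}$ negative. For $E_0<E<0$ the orbit is periodic, and $\Sigma_\pm$ lie strictly between its turning points. Half its period, $\mathcal T(E)$, is analytic in $E$ and tends to infinity as $E\uparrow0$. Let $\kappa_0=\inf_{(E_0,0)}\mathcal T$.

Suppose that a solution of \eqref{mfg} has $\Sigma\in C^1[0,T]$, that $\dot\Sigma\neq0$ at $t=0,T$, and that the curve $(\Sigma-\Sigma_c,\dot\Sigma)$ avoids the origin. Let $\vartheta(t)$ be a continuous clockwise polar angle of this curve. The solution is \emph{of type $B_n$} if
\[
\lfloor\vartheta(T)/\pi\rfloor-\lfloor\vartheta(0)/\pi\rfloor=n .
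\]
This is the signed number of crossings of $\{\dot\Sigma=0\}$, the section $p_2=0$ used in \cite{LG}.

\begin{theorem}\label{thm2}
Fix $h\in\R$, regular densities $m_\pm$, a number $\Sigma_c$ as above, and $\kappa_2>\kappa_1>\kappa_0$. There are $b_0,n_0>0$ and a threshold $\eps_0(b)>0$, locally uniform in $b$, with the following property. Let
\[
b>b_0,\qquad |a-b\,(1-\log(4\Sigma_c))|<1,\qquad 0<\eps<\eps_0(b).
\]
Then for every $n\ge n_0$ and every $T$ with $\kappa_1n\le\sqrt b\,T\le\kappa_2n$, problem \eqref{mfg} with parameters \eqref{regime} has two classical solutions of type $B_n$, with opposite signs of $\dot\Sigma(0)$. In particular, for all large $T$ it has at least
\[
2\sqrt b\,(\kappa_1^{-1}-\kappa_2^{-1})\,T-2
\]
classical solutions with distinct densities. For fixed $b$, these solutions satisfy
\begin{equation}\label{uloc}
\int_J\big(\|\rho-\rho_*\|+|\ddot q-\nabla\cU(q)|\big)dt\to0\qquad(\eps\to0),
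\end{equation}
uniformly in $n$, $T$ and intervals $J\subset[0,T]$ of length at most one.
\end{theorem}

For $h\ge0$ and these parameters, \eqref{bvp} has a $saddle\times center$ equilibrium near $(0,\Sigma_c)$. The Gaussian data of \cite{LG} are allowed in both theorems.

\section{Geometry of the action near the solitons}\label{geom}

In this section time is the fast time $s$, and we study the critical action
\[
\cJ[m]=\frac12\int\big(|\dot m|^2+\cE(m)\big)ds .
\]
We write $\cJ[s_1,s_2]$ for its value on a subinterval, and $\KL$ for relative entropy. The positive constants $C,c$ may change from line to line.

\subsection{Densities close to a soliton}

The inequality $\cE\ge0$ is the sharp Gagliardo-Nirenberg inequality of Sz.-Nagy \cite{Nagy}, and its local stability goes back to Weinstein \cite{Wei}. We give a direct proof of the form we need.

\begin{lemma}\label{stab}
Let $m$ be regular with $|q|\le K$. Then $\cE=\cE(m)\ge0$, with equality if $m$ is a soliton. With constants depending on $K$:
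\begin{enumerate}
\item[(a)] $\int_{|x|>R}m+\sup_{|x|\ge R}m^2\le C(\cE+e^{-cR})$ for $R\ge C$.
\item[(b)] There is a soliton $m_*$, with moments bounded by $C$, such that
\[
\KL(m|m_*)\le C\min\{\cE^{1/2},\cE^{3/4}M^{1/4}\},\qquad W_2^2(m,m_*)\le C(\cE M)^{1/2}.
\]
\item[(c)] If $m$ is a shape, then $I\le C(1+\cE M)$ and $\|m-\rho_*\|_{L^1}\le C(\cE M)^{1/4}$.
\end{enumerate}
Moreover, $I/(1+\cE)$ is bounded on every $W_2$-precompact set of regular shapes.
\end{lemma}

\begin{proof}
We first find $m_*=(\pi S)^{-1}\sech((x-x_*)/S)$ such that $r=\sqrt m-\sqrt{m_*}$ satisfies
\begin{equation}\label{hell}
|x_*-X|\le\Sigma,\qquad c\le S^2I\le C,\qquad \|r\|_{L^2}^2\le CS^2\cE .
\end{equation}
By convolution with Gaussians and passage to the limit, it suffices to treat smooth positive $m$. Let $x_*$ be the median, and translate so that $x_*=0$. Let $\Theta$ be the distribution function and write $m=\hat m(\Theta)$. Then $\hat m\in H_0^1(0,1)$, and
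\[
I=\int_0^1\hat m'^2\,dp,\qquad \cE=\int_0^1(\hat m'^2-\pi^2\hat m^2)\,dp .
\]
Write $\hat m=A\sin\pi p+\zeta$ with $\zeta$ orthogonal to $\sin\pi p$, and put $\delta=\|\zeta'\|_{L^2}$. Fourier series give $\cE\ge\frac34\delta^2$ and $I=\frac12\pi^2A^2+\delta^2$. Solitons correspond to $\zeta=0$.

If $\cE/I$ is not small, \eqref{hell} holds trivially with $S=I^{-1/2}$. Otherwise dilate so that $A=1/\pi$, and take $S=1$. Then $\delta$ is small, $|\zeta|\le\delta$, and
\[
\Theta'=\pi^{-1}\sin\pi\Theta+\zeta(\Theta),\qquad \Theta_*'=\pi^{-1}\sin\pi\Theta_*,\qquad \Theta(0)=\Theta_*(0)=\tfrac12 .
\]
On $x\ge0$ the difference quotient of $\sin\pi p$ between $\Theta$ and $\Theta_*$ is nonpositive. By concavity it is at most $-c$ on $x\ge1$. Thus $|\Theta-\Theta_*|\le C\delta$. Next,
\[
2r'=r\cos\pi\Theta+\big[\sqrt{m_*}\,(\cos\pi\Theta-\cos\pi\Theta_*)+\sqrt m\,\zeta'(\Theta)\big].
\]
The bracket has $L^2(0,\infty)$ norm at most $C\delta$, and $|r(0)|\le C\delta$. The coefficient $\cos\pi\Theta$ is nonpositive on $x\ge0$ and at most $-c$ on $x\ge1$. Hence $\|r\|_{L^2(0,\infty)}\le C\delta$. The same argument on $x\le0$ proves \eqref{hell}.

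Now $S\le C\Sigma\le C$ and $m\le C/S$. Also $\|r\|_\infty^2\le\|r\|_{L^2}\|r'\|_{L^2}\le C\cE^{1/2}$. Since $m\le2r^2+2m_*$, this gives (a). The inequality $t\log t-t+1\le C(\sqrt t-1)^2(1+\log_+t)$ yields
\[
\KL(m|m_*)\le\frac CS\int r^2\,(S+|x-x_*|)\,dx .
\]
Use $r^2\le m+m_*$ and H\"older's inequality, with the second or the fourth moment, to obtain the first part of (b). By \cite[Theorem 6.15]{Vil} and the Cauchy-Schwarz inequality,
\[
W_2^2(m,m_*)\le2\int(x-x_*)^2|m-m_*|\le CS(\cE M)^{1/2}.
\]

If $m$ is a shape, the moments $(x_*,\pi S/2)$ of $m_*$ are within $W_2(m,m_*)$ of $(0,1)$. Thus $1\le CS^2+CS(\cE M)^{1/2}$, which bounds $I\le C/S^2$ as in (c). If $\cE M$ is small, it also follows that $\|m_*-\rho_*\|_{L^1}\le C(\cE M)^{1/4}$. This and \eqref{hell} give the rest of (c), which is trivial when $\cE M$ is not small. Finally, if $I/(1+\cE)\to\infty$ along a sequence of shapes, then $S\to0$ and $\|r\|_{L^2}\to0$. Every narrow limit is then a Dirac mass, so no subsequence converges in $W_2$.
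\end{proof}

\subsection{The cost of reaching a soliton}

To \emph{normalize} a path is to replace it by its shapes, in the time $\int\Sigma^{-2}ds$. By \eqref{cone}, this lowers $\cJ$ by exactly $\frac12\int|\dot q|^2ds$. This identity is special to the critical exponent.

For regular $m$, let $d(m)$ be the infimum of $\cJ$ over paths of any duration from $m$ to a soliton. By parabolic scaling, $d(m)$ depends only on the shape of $m$. Normalization and concatenation show that every path with regular ends satisfies
\begin{equation}\label{dp}
|d(m(s_1))-d(m(s_2))|\le\cJ[s_1,s_2]-\frac12\int_{s_1}^{s_2}|\dot q|^2ds .
\end{equation}
Lemma \ref{relax} of the Appendix joins $m$ to any soliton $m_*$ in time $L$, at cost at most $\KL(m|m_*)+W_2^2(m,m_*)/(2L)$. Letting $L\to\infty$ gives, for $|q|\le K$,
\begin{equation}\label{dbound}
d(m)\le C\min\{\cE^{1/2},\cE^{3/4}M^{1/4}\}.
\end{equation}
If $\rho$ is a regular shape with $\cE M\le c$, the path of Lemma \ref{relax} from $\rho$ to the soliton of Lemma \ref{stab}(b) has $\frac12\le\Sigma\le2$. Normalizing it gives a path of shapes from $\rho$ to $\rho_*$ with
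\begin{equation}\label{join}
\text{duration}\le4L,\qquad \sup M\le CM(\rho),\qquad \cJ\le C\cE^{3/4}M^{1/4}+C(\cE M)^{1/2}/L ,
\end{equation}
where the last bound is evaluated at $\rho$.

\subsection{Boundary layers}

Let $\bW$ be the law of the diffusion with generator $\partial_{xx}$ and Lebesgue initial measure. Let $\eta>0$ and $\int_0^L\|w(s)\|_\infty ds<\infty$. A path is a \emph{bridge for $(\eta,w)$} if it is the flow of marginals of a probability measure
\begin{equation}\label{bridge}
P=f_0(x_0)\,f_1(x_L)\exp\Big(\frac12\int_0^L\big(w(s,x_s)-\eta V(x_s)\big)ds\Big)\bW .
\end{equation}
Restrictions and time reversals of bridges are bridges. As recalled in the Appendix, a path with regular ends is a bridge if it minimizes
\begin{equation}\label{lin}
\int_0^L\Big[\frac12|\dot m|^2+\frac12I(m)+\int(\eta V-w)\,m\,dx\Big]ds
\end{equation}
among paths with those ends, with $w$ held fixed.

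\begin{proposition}\label{apriori}
Let $m$ be a bridge for $(\eta,w)$ on $[0,L]$, $L\ge1$, with regular ends. Suppose that
\[
\begin{gathered}
|q|\le K,\qquad M(m(0))+M(m(L))+d(m(0))\le K,\\
|w|\le15m^2+K/L,\qquad \cJ[0,L]\le d(m(0))+K/L .
\end{gathered}
\]
Then, with $C$ depending only on $K$ and $h$,
\[
M(m(s))\le C(1+s)^{1/2},\qquad \cJ[s,L]\le C(1+s)^{-5/2}+K/L .
\]
\end{proposition}

\begin{proof}
Put $e(s)=\cJ[s,L]-K/L$, so that $e(0)\le K$ and $-e'\ge\cE/2$. By \eqref{dp}, $e(s)\le d(m(s))$ for almost every $s$. The first bound in \eqref{dbound} gives $e\le C(-e')^{1/2}$. Integrating while $e>0$, we get
\begin{equation}\label{decay}
e(s)\le C/(1+s).
\end{equation}
Hence $\int_s^L\cE\le C/(1+s)$.

Take $R(s)=R_0(1+s)^{1/8}$ with $R_0$ large. By Lemma \ref{stab}(a),
\[
\int_0^L\sup_{|x|\ge R(s)}|w|\,ds\le C,\qquad s\int_s^L\int_{|x|>R(s')}m(s')\,dx\,ds'\le C .
\]
Lemma \ref{tail} now gives $\int(|x|-R(s))_+^4m(s)\le C$, which is the bound on $M$. The second bound in \eqref{dbound} becomes $e\le C(1+s)^{1/8}(-e')^{3/4}$. Thus $(e^{-1/3})'\ge c(1+s)^{-1/6}$ while $e>0$, and integration finishes the proof.
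\end{proof}

\begin{proposition}\label{layer}
Let $\rho$ be a regular shape. For all large $L$, there is a path of shapes from $\rho$ to $\rho_*$ of duration at most $CL$, with
\[
\sup M\le CL^{1/2},\qquad \cJ\le d(\rho)+CL^{-5/2}.
\]
Here $C$ is independent of $L$.
\end{proposition}

\begin{proof}
Let $L'=L^3$. We first join $\rho$ to $\rho_*$ in time $L'$ with $\cJ\le d(\rho)+C/L'$. Take a path from $\rho$ to a soliton with $\cJ\le d(\rho)+1/L'$. Normalize it, and extend it by the constant $\rho_*$. The proof of \eqref{decay} did not use the bridge property, and gives $\cJ[L'/4,\infty]\le C/L'$. So at some time in $[L'/4,L'/2]$ the density is regular and $\cE\le C/L'^2$. From there, use Lemma \ref{relax} to reach the soliton of Lemma \ref{stab}(b) in time $L'/4$. Then move to $\rho_*$ through solitons, with $q$ affine in time. Each of these two pieces costs at most $C/L'$.

Among paths on $[0,L']$ from $\rho$ to $\rho_*$, minimize
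\[
\cJ[m]+\eta\int_0^{L'}\!\!\int\big(m^3+(V-\min V)\,m\big)dx\,ds .
\]
Choose $\eta\in(0,1)$ so small that the path just constructed has penalty at most $1/L'$. The part of the integrand that does not involve $|\dot m|$ controls $I+M$. On sets where $I+M$ is bounded, narrow convergence implies convergence in $L^1\cap L^\infty$. That part is therefore narrowly lower semicontinuous, and the direct method gives a minimizer $m$.

Compare $m$ with the mixtures $(1-\theta)m+\theta\tilde m$, use convexity of $|\dot m|^2$ and $I$, and let $\theta\downarrow0$, as in \cite{BC,CT}. This shows that $m$ minimizes \eqref{lin} with $w=(\frac32\pi^2-3\eta)m^2$. Since $\|m\|_\infty^2\le I(m)$, it is a bridge.

We have $\cJ[m]\le d(\rho)+C/L'$, so \eqref{dp} gives $|q(s)-(0,1)|^2\le Cs/L'$. Proposition \ref{apriori} applies. It gives $M\le CL^{1/2}$ on $[0,L]$, and a time $s_1\in[L/2,L]$ at which $m$ is regular and $\cE\le CL^{-7/2}$. Normalize $m$ on $[0,s_1]$, where $q$ is close to $(0,1)$, and append the path \eqref{join}. The appended path costs at most $CL^{-5/2}$.
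\end{proof}

\section{From the Hamiltonian BVP to the MFG PDE: a min-max construction}\label{minmax}

\subsection{The functional}

Multiply $F_\eps$ by a smooth cutoff equal to $1$ on $[0,\Lambda]$ and $0$ beyond $2\Lambda$, keeping the same name. The cutoff is removed in Proposition \ref{euler}. Define
\[
\cU_\eps(q,\rho)=\int\big[V(X+\Sigma x)\,\rho+\Sigma F_\eps(\rho/\Sigma)\big]dx .
\]
The functions $m^kF_\eps^{(k+1)}(m)$, $0\le k\le2$, converge uniformly as $\eps\to0$. Consequently, for $|X|\le K$, $K^{-1}\le\Sigma\le K$ and $\Lambda\ge K$,
\begin{equation}\label{Uerr}
|\partial_q^k(\cU_\eps(q,\rho)-\cU(q))|\le C\|\rho-\rho_*\|+o(1),\qquad 0\le k\le2 .
\end{equation}
The contribution of $F_\eps$ obeys this bound with $\|\rho-\rho_*\|_{L^1}$ in place of $\|\rho-\rho_*\|$.

To treat long horizons, we let the duration of each oscillation vary. Paths are parametrized by $\tau\in[0,n]$, which is divided into \emph{blocks} $Q_j=[j-1,j]$. A \emph{frame} is a triple $z=(q,N,H)$. Here $q\in H^1$ runs from $q_-$ to $q_+$, physical time is $t=\int N\,d\tau$, and $H$ is a multiplier for the total duration. We use two affine spaces of frames.
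\begin{enumerate}
\item[(A)] $n=1$, $N\equiv T$ and $H=0$.
\item[(B)] $\Sigma(j)=\Sigma_-$ at the \emph{junctions} $j=1,\dots,n-1$, and $H\in\R$. On $Q_j$, $N$ is a given constant plus an arbitrary multiple of $\phi(\tau-j+1)$. The function $\phi\in C_c^\infty(0,1)$ is fixed, nonnegative and has integral one.
\end{enumerate}
For a path of shapes $\rho$ from $\rho_-$ to $\rho_+$, and with $'=d/d\tau$, put
\begin{align*}
\cF^0(z)&=\int_0^n\Big[\frac{|q'|^2}{2N}+N(\cU(q)+H)\Big]d\tau-HT,\\
\cB(J)&=\int_J\Big[\frac{\Sigma^2|\rho'|^2}{2N}+\frac{N\cE(\rho)}{2\eps^2\Sigma^2}\Big]d\tau,\qquad
\Delta(J)=\cB(J)+\int_JN\big(\cU_\eps(q,\rho)-\cU(q)\big)d\tau .
\end{align*}
By \eqref{cone}, $\cF(z,\rho)=\cF^0(z)+\Delta([0,n])$ is the action \eqref{action} plus $H(\int N-T)$. Also,
\begin{equation}\label{clock}
\cB=\cJ[\rho]/\eps\quad\text{when $\rho$ is parametrized by } ds=N\,d\tau/(\eps\Sigma^2).
\end{equation}

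We split the space of frames as $\mathbb Y\oplus\mathbb X_1\oplus\dots\oplus\mathbb X_n$, with $\mathbb Y$ closed and affine. Each $\mathbb X_j$ is a finite-dimensional space of smooth variations of $(q,N)$, compactly supported in the interior of $Q_j$. Up to translation, these spaces come from a fixed finite list. Let $\mathcal Y\subset\mathbb Y$ be closed and convex, and let $\Xi=\prod\Xi_j$ be a product of closed balls about $0$ in the $\mathbb X_j$. We assume that all frames $y+\xi$, with $y\in\mathcal Y$ and $\xi\in\Xi$, satisfy
\[
|X|\le K,\qquad |H|\le K,\qquad K^{-1}\le\Sigma\le K,\qquad K^{-1}\le N\le K .
\]
The splittings are specified in Section \ref{branches}. We minimize
\[
\Psi(y,\rho)=\max_{\xi\in\Xi}\cF(y+\xi,\rho).
\]
Below, constants and the terms $o(1)$, as $\eps\to0$, may depend on $K,\Lambda,h$, the data, the finite list, and a bound for $(a,b)$. \emph{They do not depend on $n$ or $T$.}

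\subsection{The shape of a minimizer}

Put $d_\pm=d(m_\pm)$. The \emph{layers} are $\Omega_-=[0,\eps^{1/3}]$ and $\Omega_+=[n-\eps^{1/3},n]$, with union $\Omega$. For small $\eps$, the variations $\xi$ vanish on $\Omega$.

\begin{proposition}\label{shape}
For small $\eps$, $\Psi$ has a minimizer $(y,\rho)$. For every $j$,
\begin{equation}\label{small}
\int_{Q_j}\|\rho-\rho_*\|+\int_{Q_j\setminus\Omega}\big(|\rho'|^2+\eps^{-2}\cE(\rho)\big)=o(1),\qquad \cB(\Omega_\pm)=\frac{d_\pm}{\eps}+o(1).
\end{equation}
In particular, $\Delta(Q_j)$ is a constant plus $o(1)$ in $C^2(\Xi_j)$. If $\tilde y\in\mathcal Y$ has the same $H$ as $y$, and differs from $y$ only on $k$ blocks, then
\begin{equation}\label{exchange}
\max_\xi\cF^0(y+\xi)\le\max_\xi\cF^0(\tilde y+\xi)+k\,o(1).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Connectors.} Take $L=\eps^{-1/2}$. Proposition \ref{layer} joins $\rho_\pm$ to $\rho_*$ with $\cJ\le d_\pm+C\eps^{5/4}$. A regular shape with
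\begin{equation}\label{cut}
\eps^{-2}\cE(\rho)+\|\rho-\rho_*\|\le1
\end{equation}
is joined to $\rho_*$ by \eqref{join} with $\cJ\le C\eps^{3/2}$. Parametrize these connectors by $\tau$, using \eqref{clock} and a frame $y\in\mathcal Y$. Each takes time $O(\eps^{1/2})$ and contributes $O(\eps^{1/4})$ to $\int\|\rho-\rho_*\|\,d\tau$. For every $\xi$, an end connector therefore contributes $d_\pm/\eps+o(1)$ to $\Delta$. Any other connector contributes $o(1)$, because $\xi$ changes its $\cB$ by a bounded factor.

\emph{Existence.} The end connectors provide a competitor. Along a minimizing sequence, $\int(|q'|^2+|\rho'|^2+\cE+M)$ is bounded. A subsequence of the frames and quantile functions converges weakly in $H^1$, and the shapes converge narrowly at every $\tau$. By Lemma \ref{stab}(c), a bound on $\cE+M$ bounds $I$, and then narrow convergence implies convergence in $W_2$ and in $L^1\cap L^\infty$. By Fatou's lemma, the limit has moments $(0,1)$ for almost every $\tau$, hence for all $\tau$, and each $\cF(\cdot+\xi,\cdot)$ is lower semicontinuous along the sequence. The limit curve is $W_2$-compact, so $\int I<\infty$ by the last assertion of Lemma \ref{stab}. It is thus a path, and a minimizer.

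\emph{Lower bounds.} Let $\ell=|\rho'|^2+\eps^{-2}\cE+\|\rho-\rho_*\|$. After adding a constant, $V(X+\Sigma x)$ is comparable to $1+x^4$. Write $\rho-\rho_*=|\rho-\rho_*|-2(\rho_*-\rho)_+$ and apply the Cauchy-Schwarz inequality to the last term. This gives
\[
\cU_\eps(q,\rho)-\cU(q)\ge c\|\rho-\rho_*\|-C\|\rho-\rho_*\|_{L^1}^{1/2}-o(1).
\]
By Lemma \ref{stab}(c), $\|\rho-\rho_*\|_{L^1}^{1/2}\le C\eps^{1/4}(1+\ell)$. Hence, for every interval $J$ and every $\xi$,
\begin{equation}\label{lb1}
\Delta(J)\ge c\int_J\ell-o(1)|J| .
\end{equation}

In the layers we use instead $N(\cU_\eps-\cU)\ge2c_1M-C$, for some $c_1>0$. Put
\[
Z(\tau)=\cB([0,\tau])+c_1\int_0^\tau M-d_-/\eps .
\]
By \eqref{dp}, \eqref{dbound} and \eqref{clock}, for almost every $\tau$,
\[
Z\ge-d(\rho(\tau))/\eps\ge-C\eps^{1/2}(\eps^{-2}\cE+M)\ge-C\eps^{1/2}Z' .
\]
Therefore $Z(\eps^{1/3})\ge-\eps^{-1}d_-\exp(-c\eps^{-1/6})$. The same argument applies at the other end, so
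\begin{equation}\label{lb2}
\Delta(\Omega_\pm)\ge\frac{d_\pm}\eps+c_1\int_{\Omega_\pm}M-o(1).
\end{equation}

\emph{Localization.} The \emph{cut points} are $0$, $n$, and those $\tau\notin\Omega$ at which $\rho$ is regular and satisfies \eqref{cut}. Given $j$, choose cut points $\tau_1\le j-1$ and $\tau_2\ge j$, within distance one of the supremum and the infimum of such points respectively. In $J=[\tau_1,\tau_2]$ the cut points have measure at most three. Thus $1\le|J|\le4+\int_{J\setminus\Omega}\ell$.

On $J$, replace $\rho$ by a connector, the constant $\rho_*$, and a reversed connector. Let $D$ be the sum of the $d_\pm$ for the layers contained in $J$. For every $\xi$, the new value of $\Delta(J)$ is at most $D/\eps+o(1)|J|$. By minimality the old value satisfies the same bound at a $\xi$ that is maximizing for the new path. Comparison with \eqref{lb1} and \eqref{lb2} gives
\[
\int_{J\setminus\Omega}\ell+\int_{J\cap\Omega}M\le o(1)\Big(4+\int_{J\setminus\Omega}\ell\Big).
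\]
Both integrals are thus $o(1)$, and \eqref{lb2} is an equality up to $o(1)$. This proves \eqref{small}. The $C^2$ statement follows from \eqref{Uerr}.

To prove \eqref{exchange}, compare with $(\tilde y,\tilde\rho)$. We take $\tilde\rho=\rho$, unless an end block is among those modified. In that case, between the end and a cut point at distance between $1/4$ and $1/3$ from it, we insert connectors parametrized with $\tilde y$. On the modified blocks both pairs have the same $\Delta$ up to $o(1)$, for all $\xi$. The maximum over $\Xi$ splits over blocks, and the other blocks contribute equally to both pairs.
\end{proof}

\subsection{The minimizer solves the MFG}

\begin{proposition}\label{euler}
Let $(y,\rho)$ minimize $\Psi$, with $\eps$ small. Suppose that the maximum defining $\Psi(y,\rho)$ is attained at a single point $\xi$, interior to $\Xi$. Let $z=y+\xi$, and let $m$ be the path with frame $z$ and shape $\rho$, in physical time.
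\begin{enumerate}
\item[(a)] The derivative of $\cF(\cdot,\rho)$ at $z$ is nonnegative in every direction whose $\mathbb Y$-component points into $\mathcal Y$.
\item[(b)] Suppose that $y$ is interior to $\mathcal Y$. Then $m$ has duration $T$, the functions $\dot X$ and $|\dot\Sigma|$ are continuous, and $\ddot q-\nabla\cU(q)$ is $o(1)$ in $L^1$ on each open block.
\item[(c)] Suppose also that $\dot\Sigma$ is continuous. There is $\Lambda_0$, independent of $\eps,n,T$, such that for fixed $\Lambda\ge\Lambda_0$ and small $\eps$, $m$ is the density of a classical solution of \eqref{mfg}.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the following form of Danskin's argument. Let $(z_\theta,\rho_\theta)$, $\theta\ge0$, start at $(z,\rho)$, with $z_\theta$ continuous and its $\mathbb Y$-component in $\mathcal Y$. Suppose that $G(\theta,\zeta)\ge\cF(z_\theta+\zeta,\rho_\theta)$ for $\zeta\in\bigoplus\mathbb X_j$, with equality at $\theta=0$. Suppose also that $G$ and $\partial_\theta G$ are continuous. Then
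\begin{equation}\label{danskin}
\partial_\theta G(0,0)\ge0 .
\end{equation}
Indeed, minimality provides $\zeta_\theta$, with the $\mathbb X$-component of $z_\theta+\zeta_\theta$ in $\Xi$, such that $G(\theta,\zeta_\theta)\ge G(0,0)$. Uniqueness of the maximizer gives $\zeta_\theta\to0$. As $\xi$ is interior, $G(0,\zeta_\theta)\le G(0,0)$. Now divide $G(\theta,\zeta_\theta)-G(0,\zeta_\theta)\ge0$ by $\theta$. Taking $\rho_\theta=\rho$ proves (a).

\emph{Proof of (b).} With dots denoting derivatives in physical time, put
\[
\mathcal L=\frac{\Sigma^2|\dot\rho|^2}2+\frac{\cE(\rho)}{2\eps^2\Sigma^2}+\cU_\eps,\qquad
\mathcal K=\frac{\Sigma^2|\dot\rho|^2}2-\frac{\cE(\rho)}{2\eps^2\Sigma^2}-\cU_\eps .
\]
By (a), $z$ is a critical point of $\cF(\cdot,\rho)$. Thus $\int N=T$, and $\ddot q=\partial_q\mathcal L\in L^1$ on each block. The equation for $X$ also holds across the junctions. In particular $q$ is piecewise $C^1$.

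For $\varphi\in C_c^\infty(0,T)$, set $\rho_\theta(t+\theta\varphi(t))=\rho(t)$ and $z_\theta=z$. After this change of variable in $\cF$, the parameter $\theta$ enters only through $1+\theta\dot\varphi$ and through piecewise $C^1$ coefficients evaluated at $t+\theta\varphi$. So \eqref{danskin} applies, for both $\varphi$ and $-\varphi$, and gives
\[
\int_0^T\big(\varphi\,\dot q\cdot\partial_q\mathcal L-\dot\varphi\,\mathcal K\big)dt=0 .
\]
Hence $\mathcal K\in W^{1,1}(0,T)$, and the energy $\mathcal H=\mathcal K+\frac12|\dot q|^2$ is constant on each block. In case (B), variation of $N$ shows that each of these constants equals $H$. Therefore $|\dot\Sigma|$ is continuous.

By \eqref{Uerr} and \eqref{small}, the asserted estimate on $\ddot q$ holds outside the layers, and for $\ddot X$ also inside them. So $\dot X$ is bounded, $\dot\Sigma$ is bounded outside the layers, and averaging there bounds $\mathcal H$. The equation for $\Sigma$ can be written as
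\[
\frac12\frac{d^2}{dt^2}\Sigma^2=2\mathcal H-\dot X^2+2\cU_\eps+\Sigma\,\partial_\Sigma\cU_\eps .
\]
The right side is $o(1)$ in $L^1$ on the layers. Thus $\dot\Sigma$ is bounded there too, and $\ddot\Sigma$ is $o(1)$ in $L^1$ on the layers. This proves (b).

\emph{Proof of (c): the bridge property.} Since $\dot q$ is continuous, $\cF(\cdot,\rho)$ is stationary under all $H_0^1$ variations of $q$, including those that move $\Sigma$ at the junctions. Let $\tilde m$ be any path on $[0,T]$ from $m_-$ to $m_+$. Let $m_\theta=(1-\theta)m+\theta\tilde m$ have moments $q_\theta$ and shape $\rho_\theta$. The curve $\theta\mapsto q_\theta$ is smooth in $H^1$, since the first two raw moments are affine in $\theta$.

Define $z_\theta$ by keeping $N,H$ and taking $q_\theta$, corrected by a piecewise affine function that restores the values of $\Sigma$ at the junctions. In $\cF(z_\theta+\zeta,\rho_\theta)$, substitute
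\[
|\dot\rho_\theta|^2=\Sigma_\theta^{-2}\big(|\dot m_\theta|^2-|\dot q_\theta|^2\big),\qquad
\cE(\rho_\theta)=\Sigma_\theta^2\Big(I(m_\theta)-\pi^2\int m_\theta^3\Big).
\]
The quantities $|\dot m_\theta|^2$ and $I(m_\theta)$ then appear with positive coefficients. Replace them by the corresponding convex combinations of their values for $m$ and $\tilde m$. This gives a $C^1$ majorant $G$. The correction at the junctions contributes nothing to $\partial_\theta G(0,0)$, by the stationarity just noted. In fast time, \eqref{danskin} now says that $m$ minimizes \eqref{lin} with
\[
\eta=\eps^2,\qquad w=\tfrac32\pi^2m^2-\eps^2F_\eps'(m).
\]
So $m$ is a bridge.

\emph{Removal of the cutoff.} In this paragraph, constants are independent of $\Lambda$ once $\eps$ is small enough in terms of $\Lambda$. By (b), $|\dot q|\le C$. Choose a cut point in the middle third of every block. These points divide $[0,T]$ into intervals of fast duration $L$ comparable to $1/\eps$. Reverse time on the last interval. On each interval, \eqref{small} gives
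\[
\cJ[m]=\eps\,\cB+\frac\eps2\int|\dot q|^2dt\le d(\text{initial density})+C\eps .
\]
Also $|w|\le15m^2+1/L$. Hence Proposition \ref{apriori} applies. With Lemma \ref{stab}(c), it gives, on unit subintervals,
\[
\int_s^{s+1}I\le C+C(1+s)^{1/2}\big((1+s)^{-5/2}+L^{-1}\big)\le C .
\]
So $\int I\,ds$ and $\int\|w\|_\infty ds$ are bounded on every unit interval of fast time, and $M\le C\eps^{-1/2}$. For $s\le T/(2\eps)$, choose $s_0\in[s-1,s]$ with $I(m(s_0))\le C$, taking $s_0=0$ if $s\le1$. Lemma \ref{sup} on $[s_0,s_0+2]$ gives $\|m(s)\|_\infty\le C$. Time reversal covers the other half of the interval. Take $\Lambda_0$ larger than this constant and $K$. Then the cutoff is inactive, and $w=\eps^2gm^\alpha$ is bounded.

\emph{Regularity.} Propagate $f_0$ forward and $f_1$ backward in \eqref{bridge}, to obtain $\Gamma$ and $\Phi$ with $m=\Gamma\Phi$. By fact (F3) of the Appendix, they are positive and locally bounded for $0<t<T$. They solve \eqref{hopf} weakly, so they are locally H\"older continuous. Then so is $w$, and interior Schauder estimates give smoothness by iteration. Finally, set $u=-\sigma^2\log\Phi$.
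\end{proof}

\section{Solutions of the MFG PDE, and comparison with the Hamiltonian BVP}\label{branches}

We use one elementary observation. Let $f$ be a $C^2$ functional on a Hilbert space, with a nondegenerate critical point whose Hessian is a compact perturbation of a coercive form. Choose a maximal negative subspace $\mathbb X$ of the Hessian. It is finite-dimensional, and can be taken inside any dense subspace. The Hessian is coercive on the complement of $\mathbb X$ that is orthogonal for the Hessian. On a small product of balls, $f$ is then uniformly convex in $y$ and uniformly concave in $\xi$. If $y^*+\xi^*$ is a critical point in this product, then
\begin{equation}\label{saddle}
\max_\xi f(y+\xi)\ge f(y+\xi^*)\ge\max_\xi f(y^*+\xi)+c\,|y-y^*|^2 ,
\end{equation}
where $|\cdot|$ is the Hilbert norm.

\subsection{Nondegenerate solutions: proof of Theorem \ref{thm1}}

Use frames of type (A). Apply the observation to $\cF^0$ at $\bar q$, with $\mathbb X\subset C_c^\infty$, and let $\mathcal Y$ and $\Xi$ be the two balls. By \eqref{exchange} and \eqref{saddle}, the minimizer has $y\to\bar q$ in $H^1$. By Proposition \ref{shape}, up to an additive constant, $\xi\mapsto\cF(y+\xi,\rho)$ converges in $C^2$ to $\cF^0(\bar q+\xi)$. Its maximizer is therefore unique and tends to $0$.

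There are no junctions, so all parts of Proposition \ref{euler} apply. We obtain a classical solution with $q_\eps\to\bar q$ in $H^1$ and $\ddot q_\eps\to\ddot{\bar q}$ in $L^1$. This implies convergence in $C^1$. The convergence of the shapes is \eqref{small}.\qed

\subsection{Solutions of type $B_n$: proof of Theorem \ref{thm2}}

Write $\cU=b\,U_c(\Sigma)+\mathcal V(X,\Sigma)$. By the condition on $a$, $\mathcal V$ is bounded in $C^2$ on compact sets, independently of $b$.

By compactness of $[\kappa_1,\kappa_2]$, it suffices to treat $\sqrt b\,T/n$ in a neighborhood of a given $\kappa>\kappa_0$. Since $\mathcal T$ is analytic and tends to infinity, there is an energy $\bar E$ at which $\mathcal T-\kappa$ changes sign from negative to positive.

\emph{The blocks.} For $E$ near $\bar E$, follow the orbit of \eqref{osc} from $\Sigma_-$, with a prescribed sign of the velocity. Cut it at its first $n-1$ returns to $\Sigma_-$. Let the last arc pass through one more turning point and end at the next passage through $\Sigma_+$. Each of the $n$ arcs has exactly one turning point and nonzero velocity at its ends. There are at most four kinds of arc, and their durations satisfy
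\[
\sum_{j=1}^nt_j(E)=n\mathcal T(E)+O(1).
\]
Use frames of type (B), with $H=bE$, $N=b^{-1/2}\tilde N$, and $\tilde N=t_j(\bar E)+\nu_j\phi(\tau-j+1)$ on $Q_j$. The contribution of $Q_j$ to $b^{-1/2}\cF^0$ is
\begin{equation}\label{block}
\begin{gathered}
f_j(\Sigma,\nu_j;E)+\int_{Q_j}\Big(\frac{X'^2}{2\tilde N}+\frac{\tilde N\,\mathcal V}b\Big)d\tau,\\
f_j=\int_{Q_j}\Big(\frac{\Sigma'^2}{2\tilde N}+\tilde N\,(U_c(\Sigma)+E)\Big)d\tau .
\end{gathered}
\end{equation}
The critical points of $f_j$ in $(\Sigma,\nu_j)$ are the arcs of \eqref{osc} with energy $E$ and the given end values.

Our arcs are nondegenerate critical points. Indeed, let $(\delta\Sigma,\delta\nu)$ be in the kernel of the Hessian, and let $\delta t(\tau)$ be the corresponding change in $\int_{j-1}^\tau\tilde N$. In the time of the oscillator, $\psi=\delta\Sigma-\dot\Sigma\,\delta t$ solves the linearized equation with zero variation of energy:
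\[
\dot\Sigma\,\dot\psi-\ddot\Sigma\,\psi=0 .
\]
At the initial point $\psi=0$ and $\dot\Sigma\ne0$, so $\psi\equiv0$. At the final point this gives $\dot\Sigma\,\delta\nu=0$. Hence $\delta\nu=0$ and $\delta\Sigma=0$.

Apply the observation preceding \eqref{saddle} to each kind of arc, with the $\Sigma$-components of $\mathbb X_j$ in $C_c^\infty$. Choose $\omega>0$ so small that, for $|E-\bar E|\le\omega$, the convexity and concavity persist and the critical point $y_j(E)+\xi_j(E)$ stays in the interior of the product of balls. We also require
\[
\mathcal T(\bar E-\omega)<\kappa<\mathcal T(\bar E+\omega),
\]
and restrict $\sqrt b\,T/n$ to a compact neighborhood of $\kappa$ in this open interval.

Choose $K_0>\max|X_\pm|$ such that $X^3+hX\ge1$ for $X\ge K_0$. Define $\mathcal Y$ by requiring that each $y_j$ lie in its ball, that $|E-\bar E|\le\omega$, and that $|X|\le K_0+1$. Let $(y,\rho)$ minimize $\Psi$. A quantity will be called \emph{small} if it can be made arbitrarily small, uniformly in $j,n,T$, by taking $n_0,b_0$ large and then $\eps$ small in terms of $b$.

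\emph{The constraints on the arcs are inactive.} On any $k=\min(n,\lceil\sqrt b\,\rceil)$ consecutive blocks, replace $X$ by its affine interpolant. By \eqref{block}, for every $\xi$ this lowers $b^{-1/2}\cF^0$ by at least
\[
c\int X'^2\,d\tau-\frac Ck-\frac{Ck}b ,
\]
with $c,C$ independent of $b$. By \eqref{exchange}, $\int_{Q_j}X'^2$ is small for every $j$. The integral added to $f_j$ in \eqref{block} is therefore small in $C^2$, as a function of $(\Sigma,\nu_j)$.

Next replace $y_j$ by $y_j(E)$. By \eqref{exchange} and \eqref{saddle}, $y_j-y_j(E)$ is small. By Proposition \ref{shape} and uniform concavity, the maximizer $\xi$ is unique and interior, and $\xi_j-\xi_j(E)$ is small. Thus Proposition \ref{euler}(a) applies.

\emph{The constraint on $E$ is inactive.} We have
\[
\partial_H\cF=\int_0^nN\,d\tau-T=\frac n{\sqrt b}\Big(\mathcal T(E)-\frac{\sqrt b\,T}n+\text{small}\Big).
\]
This would be positive if $E=\bar E+\omega$, and negative if $E=\bar E-\omega$. Both possibilities contradict Proposition \ref{euler}(a).

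\emph{The constraint on $X$ is inactive.} On $\{X>K_0\}$ we may vary $X$ downward. In the sense of distributions, this gives
\[
\ddot X\ge\partial_X\cU_\eps\ge1-C\|\rho-\rho_*\|-o(1)
\]
on that set. Suppose that $X(t_0)=K_0+1$. As $t_0$ is a maximum point, the one-sided derivatives satisfy $\dot X(t_0+)\ge\dot X(t_0-)\ge0$. By \eqref{small}, for $t>t_0$ and as long as $X>K_0$,
\[
X(t)\ge K_0+1+\tfrac12(t-t_0)^2-o(1)(1+t-t_0)^2>K_0+\tfrac12 .
\]
So $X$ cannot reach its final value $X_+$, a contradiction. The lower bound is symmetric. Hence $y$ is interior to $\mathcal Y$.

\emph{Conclusion.} Proposition \ref{euler}(b) now applies. In the time $\sqrt b\,t$, the function $\Sigma$ solves \eqref{osc} on each block up to a small $L^1$ error, and it is uniformly close to the corresponding arc. It is therefore $C^1$-close to that arc. The two one-sided values of $\dot\Sigma$ at a junction then have the same sign. Their absolute values agree, so $\dot\Sigma$ is continuous. Proposition \ref{euler}(c) gives a classical solution, and \eqref{uloc} follows from \eqref{small} and Proposition \ref{euler}(b).

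As a function of $\tau$, the curve $(\Sigma-\Sigma_c,\dot\Sigma/\sqrt b)$ is uniformly close to a periodic orbit of \eqref{osc}, traversed through exactly $n$ turning points. It starts and ends away from the horizontal axis. The solution is thus of type $B_n$, with the prescribed sign of $\dot\Sigma(0)$. Counting the integers in $[\sqrt b\,T/\kappa_2,\sqrt b\,T/\kappa_1]$ completes the proof.\qed

\section{Discussion and Conclusions}

We have justified a two-moment reduction of the quadratic MFG in the critical regime \eqref{regime}, and shown that the topological multiplicity found in \cite{LG} occurs in the PDEs for $\alpha$ slightly above $2$. The analysis rests on two facts.
\begin{enumerate}
\item At the critical exponent, the action of the shape does not depend on the moments. Any regular density can therefore relax to a soliton without changing its mean or variance.
\item Changing the duration of a single oscillation is a nondegenerate problem at fixed energy. This makes the min-max local in time, and gives one threshold for $\eps$ that works for all horizons.
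\end{enumerate}

The solutions of Theorem \ref{thm2} also have the arrival, ergodic and departure phases described in \cite{LG}. If $h\ge0$, then \eqref{uloc} gives $\ddot X=k(t)X$ up to an error that is $o(1)$ in $L^1$ on unit intervals, with $k\ge c>0$. The maximum principle yields
\[
|X(t)|\le C\big(e^{-ct}+e^{-c(T-t)}\big)+o(1).
\]
The mean thus stays near the equilibrium, while the variance keeps oscillating with an amplitude that does not decay as $T\to\infty$. The relation $\mathcal T(E)\approx\sqrt b\,T/n$ expresses the trade-off between energy and number of rotations at a fixed horizon.

Several questions remain. Our construction gives solutions for each $T$ in an interval, but we have not shown that they form connected branches, or that there are no other solutions. The argument does not reach $\alpha=3$, where the shape is no longer held near a fixed profile. Finally, the inequality $\|m\|_\infty^2\le I(m)$ is one-dimensional, so an extension to $\R^d$ near $\alpha=2/d$ would need a different regularity argument.

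\appendix
\section{Estimates for Schr\"odinger bridges}

We use three published facts.
\begin{enumerate}
\item[(F1)] For a path $m$ on $[0,L]$, the minimum of $2\KL(P|\bW)$ over laws $P$ with marginals $m(s)$ is attained, and equals
\[
\Ent m(0)+\Ent m(L)+\frac12\int_0^L\big(|\dot m|^2+I(m)\big)ds .
\]
Conversely, if $P_0$ has finite variance, $\KL(P|\bW)<\infty$ and $\int M(P_s)\,ds<\infty$, then the marginals of $P$ form a path \cite{Fol,CaL,GLR}.
\item[(F2)] Suppose that a reference measure on $\R^2$ has a positive density, and that the product of two given probability densities has finite entropy relative to it. Then their coupling of least relative entropy has a relative density of the form $f_0(x)f_1(x')$ \cite{RT}.
\item[(F3)] For $\eta>0$, the kernel of $\exp(s(\partial_{xx}-\eta V/2))$ lies between two positive multiples of $\psi_0(x)\psi_0(x')$, locally uniformly in $s>0$. Here $\psi_0>0$ is the ground state \cite{DS}.
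\end{enumerate}
By the Feynman-Kac formula, (F3) persists when a potential $w$ with $\int\|w\|_\infty ds<\infty$ is added. We use (F3) only qualitatively.

Let $m$ minimize \eqref{lin} between regular ends. By (F1), the associated law minimizes entropy relative to $\exp(\frac12\int(w-\eta V))\bW$ among laws with these end marginals. By Jensen's inequality, the endpoint kernel of this measure is at least $\exp(-C(1+x^4+x'^4))$. So (F2) applies, and the chain rule for entropy gives \eqref{bridge}.

The first lemma uses the coupling by change of measure of \cite{ATW}.

\begin{lemma}\label{relax}
Let $m$ be regular, $m_*$ a soliton, and $L>0$. There is a path from $m$ to $m_*$ of duration $L$ with
\[
\cJ\le\KL(m|m_*)+\frac{W_2^2(m,m_*)}{2L}.
\]
Along it, $W_2(m(s),m_*)\le W_2(m,m_*)$ and $M(m(s))\le C(M(m)+M(m_*))$.
\end{lemma}

\begin{proof}
Let $\beta=(\log m_*)'$, a decreasing Lipschitz function. Let $Z^*$ be the stationary solution of $dZ^*=\beta(Z^*)ds+\sqrt2\,dB$, with law $P^*$. Couple $Z_0\sim m$ optimally with $Z_0^*$. Until the two processes meet, let
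\[
dZ=\big(\beta(Z)-(Z_0-Z_0^*)/L\big)ds+\sqrt2\,dB,
\]
and afterwards let $Z=Z^*$. Since $\beta$ decreases, $|Z_s-Z_s^*|\le(1-s/L)|Z_0-Z_0^*|$. This proves the last two assertions, and shows that $Z_L\sim m_*$. By Girsanov's theorem, the law $P$ of $Z$ satisfies
\[
\KL(P|P^*)\le\KL(m|m_*)+\frac{W_2^2(m,m_*)}{4L}.
\]

On the other hand,
\[
\frac{dP^*}{d\bW}=\sqrt{m_*(x_0)m_*(x_L)}\,\exp\Big(-\frac14\int_0^L(\beta^2+2\beta')(x_s)\,ds\Big),
\]
and direct computation gives $\beta^2+2\beta'=2\pi^2\int m_*^3-3\pi^2m_*^2$. By convexity of the cube, $\int(\beta^2+2\beta')m(s)\ge-\pi^2\int m(s)^3$. Hence (F1) gives $2\KL(P|P^*)\ge\KL(m|m_*)+\cJ$.
\end{proof}

\begin{lemma}\label{tail}
Let $m$ be a bridge for $(\eta,w)$ on $[0,L]$. Let $R$ be smooth and concave, with $R\ge1+\sqrt{|h|}$, and put $A=\int_0^L\sup_{|x|\ge R(s)}|w|\,ds$. Then, with a universal $C$,
\[
\int(|x|-R(s))_+^4\,m(s)\le Ce^A\Big(M(m(0))+M(m(L))+s\int_s^L\!\int_{|x|>R(s')}m(s')\,dx\,ds'\Big).
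\]
\end{lemma}

\begin{proof}
We treat $x>R(s)$; the other side is symmetric. Put $Y_s=x_s-R(s)$. By the Cameron-Martin formula and integration by parts, the law of $Y$ has a density with respect to $\bW$ equal to a function of $(Y_0,Y_L)$ times
\[
\exp\Big(-\frac12\int_0^L\big(\eta V(Y+R)-\ddot R\,Y\big)\Big)\,\exp\Big(\frac12\int_0^Lw(\cdot,Y+R)\Big).
\]
On the event $Y_s>0$, let $s_1\le s\le s_2$ be the ends of the maximal interval in $[0,L]$ around $s$ on which $Y>0$. Condition on $s_1,s_2$ and on the path outside $(s_1,s_2)$. Under $\bW$, the path inside is a three-dimensional Bessel bridge from $Y_{s_1}$ to $Y_{s_2}$ \cite[Chapters XI--XII]{RY}. This is the norm of a three-dimensional Brownian bridge whose ends have norms $Y_{s_1}$ and $Y_{s_2}$. Its fourth moment at time $s$ is therefore at most
\[
C\big(Y_{s_1}^4+Y_{s_2}^4+\min(s-s_1,s_2-s)^2\big).
\]

On this excursion, the first exponential above is a decreasing functional of $Y$, and the second lies in $[e^{-A/2},e^{A/2}]$. Transition densities of one-dimensional diffusions are totally positive \cite{KM}, so increasing functionals of the Bessel bridge are nonnegatively correlated \cite{KR}. Reweighting by the first exponential thus cannot increase the fourth moment. Reweighting by the second multiplies it by at most $e^A$. Finally, $Y_{s_1}\le|x_0|$, $Y_{s_2}\le|x_L|$, and
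\[
\min(s-s_1,s_2-s)^2\le s\int_s^L\mathbf 1_{\{Y_{s'}>0\}}\,ds' .
\]
Taking expectations proves the lemma.
\end{proof}

The last lemma is a Bismut-type integration by parts on path space.

\begin{lemma}\label{sup}
Let $m$ be a bridge for $(\eta,w)$ on $[0,2]$, with $I(m(0))<\infty$. Put $A=\int_0^2\|w\|_\infty ds$. For $0\le s\le1$, with $C$ depending only on $h$,
\[
\|m(s)\|_\infty\le Ce^{2A}\Big(I(m(0))^{1/2}+\sup_{s'\le2}\int|x|\,m(s')+\eta\int_0^2M(m(s'))\,ds'\Big).
\]
\end{lemma}

\begin{proof}
Write $m_0=m(0)$. Let $P^0$ have initial density $m_0$, and conditional law given $x_0$ proportional to $f_1(x_2)\exp(-\frac\eta2\int V)\,\bW(\cdot|x_0)$. Then $e^{-A}\le dP/dP^0\le e^A$.

Assume first that $f_1$ is bounded. Let $\chi(s)=\min(1,2-s)$, and write $x=\gamma+\theta\chi$, with $\theta=x_0$ and $\gamma_0=0$. By the Cameron-Martin formula, $P^0$ has density
\[
p(\gamma,\theta)=m_0(\theta)\,k(\gamma,\theta)/Z(\theta)
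\]
with respect to $\bW(d\gamma\,|\,\gamma_0=0)\,d\theta$. Here
\[
k=f_1(\gamma_2)\exp\Big(\frac\theta2(\gamma_2-\gamma_1)-\frac{\theta^2}4-\frac\eta2\int_0^2V(\gamma+\theta\chi)\,ds\Big),
\]
and $Z(\theta)$ is the integral of $k$ over $\gamma$. We have $\partial_\theta k=Dk$ and $Z'/Z=\mathbb E^0[D\,|\,x_0=\theta]$, where
\[
D=\frac12(x_2-x_1)-\frac\eta2\int_0^2\chi\,V'(x_s)\,ds .
\]
For $s\le1$ we have $x_s=\gamma_s+\theta$. The density of $x_s$ under $P^0$ is therefore at most
\[
\int\sup_\theta p\;d\bW\le\iint|\partial_\theta p|\,d\theta\,d\bW\le\int|m_0'|+2\,\mathbb E^0|D| .
\]
For general $f_1$, apply this to $\min(f_1,j)$ and let $j\to\infty$. By (F3) the ratio of the normalizing functions tends to one uniformly, so the inequality passes to the limit. Now use $\int|m_0'|\le I(m_0)^{1/2}$ and compare $P^0$ with $P$ on both sides.
\end{proof}

\end{document}
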